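# The Uniformed Patroller One Period Short of Certainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniformed patroller game, an Attacker watches the Patroller come and go at her node and chooses when to start an attack lasting $m$ periods. On a line with $n$ nodes, sweeping from end to end stops every attack if $m\ge 2n-2$. We ask how much of this guarantee survives at $m=2n-3$, allowing all randomized, history-dependent patrols that keep visiting every node. If the Attacker learns the Patroller's past route whenever he visits her, the value drops from $1$ to $\frac34-(1+o(1))\frac{\ln n}{4n}$. Against this Attacker the value is below $3/4$ on every network whose diameter exceeds $m/2$. If she knows only the times of visits to her own node, the value on the line tends to $1$, but slowly: her chance of success lies between constant multiples of $(\ln n)^{-1}$ and $(\ln n)^{-1/5}$.

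## 1 Introduction

A guard who can finish his round in the time an attack takes has no need of secrecy. If he is slightly too slow, it matters a great deal whether he can be recognized. In plain clothes he starts his round at a random time and loses almost nothing. In uniform the same round is useless, because the attack will begin as he walks away. This paper asks how much a better patrol can recover.

Alpern and Katsikas (2019) introduced the uniformed Patroller into the network game of Alpern, Morton and Papadaki (2011). Their Attacker waits at a node until the Patroller has been gone for $d$ periods, and needs $m$ uninterrupted periods to succeed. Their motivating example is a policeman on a ten-car subway train, whose end-to-end sweep is beaten by an attack as long as $17$ periods. They analyze Markovian patrols and suggest general walks as a difficult extension.

The same sweep stops every attack of duration $18$. Is the step from $18$ to $17$ a weakness of the sweep, or a jump in the value of the game? We answer this for long lines $L_n$ and general patrols. Once the Patroller has memory, we must say what the Attacker knows of his past. A *briefed* Attacker learns his route so far each time he visits her node. A *local* Attacker knows only the times of those visits. Neither sees him while he is away, and against Markovian patrols the two are equivalent. At $m=2n-3$ the Attacker's optimal chance of success is as follows.

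| Setting | Chance of success as $n\to\infty$ |
|---|---|
| Plain clothes (known) | at most $1/(2n-2)$ |
| Uniform, local Attacker | between $\Omega(1/\ln n)$ and $O((\ln n)^{-1/5})$ |
| Uniform, briefed Attacker | $\frac14+(1+o(1))\frac{\ln n}{4n}$ |

The line without a uniform is treated by Papadaki et al. (2016). With a uniform, Alpern et al. (2022) solve the star for Markovian patrols, and Lin (2022) shows that visibility costs nothing when patrollers are dispatched around a perimeter at a given rate. Other models of limited vision appear in Basilico, Gatti and Amigoni (2009) and Yang et al. (2024). For an Attacker who sees the Patroller at all times, Duan, Paccagnan and Bullo (2020) study Markovian patrols on the line and Brázdil et al. (2015) study history-dependent patrols. To our knowledge, the behavior of the uniformed game next to the threshold of certain capture has not been considered.

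Three ideas come from other fields. The constant $1/4$ arises from the same quadratic recursion as in Shearer's (1985) analysis of the local lemma. The comparison of decay rates in Section 3.2 follows the proof of Theorem 3.1 of Angel et al. (2013). The patrol in Section 5 uses a chain of scenarios that two observers alternately fail to distinguish, as in the electronic mail game of Rubinstein (1989) and the coordinated attack problem (Halpern and Moses, 1990).

Section 2 defines the game. Section 3 gives the Attacker's guarantees on general networks. Sections 4 and 5 construct patrols on the line against the briefed and the local Attacker, and Section 6 concludes.

## 2 Formal Model

Let $Q$ be a finite connected network, let $m\ge2$, and put $k=m-1$. A *patrol* is a random sequence of nodes $W_0,W_1,\dots$ with a fixed start, in which consecutive nodes are equal or adjacent. In place of ergodicity, we require that every node is almost surely visited infinitely often. The Attacker knows the law of the patrol.

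If $W_s=i$, let $T$ be the time until the next visit to $i$. We call $T$ the length of this *absence*. An attack with delay $d\ge1$ is launched, in period $s+d$, if $T>d$. It succeeds if $T>d+k$. There is no upper bound on $d$. A patrol is *$\delta$-safe* if
$$P(H,\ T>d+k)\le\delta\,P(H,\ T>d)\tag{1}$$
for all $i,s,d$ and all events $H\subseteq\{W_s=i\}$ that the Attacker can recognize.

- For the **briefed** Attacker, $H$ is any event determined by the history $W_0,\dots,W_s$.
- For the **local** Attacker, $H$ is any event determined by the *record* at $i$, that is, the times of visits to $i$ up to $s$.

Summing (1) over disjoint occasions shows that any rule for timing the attack succeeds with probability at most $\delta$ times the probability that it is launched. The values $V_{\rm br}(Q,m)$ and $V_{\rm loc}(Q,m)$ are the suprema of $1-\delta$ over $\delta$-safe patrols. Clearly $V_{\rm br}\le V_{\rm loc}$. For a Markovian patrol the law of $T$ does not depend on $H$, so both Attackers reduce to the strategies $(i,d)$ of Alpern and Katsikas.

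### 2.1 The sweep, with and without a uniform

On $L_n$ the sweep has $T\le 2n-2$, so both values equal $1$ when $m\ge2n-2$. For smaller $m$, an invisible Patroller who sweeps with a uniformly random phase still intercepts with probability at least $m/(2n-2)$ (see Alpern, Morton and Papadaki, 2011). This gives the first row of the table.

## 3 General Networks

Throughout this section $A$ and $B$ are nodes at distance $\Delta$, and $m<2\Delta$. Put
$$r=2\Delta-k\ge2,\qquad S_J(\delta)=\sum_{j=1}^J C_{j-1}\delta^j,$$
where $C_0,C_1,C_2,\ldots=1,1,2,\ldots$ are the Catalan numbers. We use the standard facts that $C_{j+1}=\sum_{i=0}^jC_iC_{j-i}$, that $C_{j-1}4^{-j}$ is of order $j^{-3/2}$, and that $S_\infty(1/4)=1/2$.

### 3.1 How soon the Patroller can cross

Fix a patrol that is $\delta$-safe against the briefed Attacker, with $0<\delta<1$. When the Patroller is at $A$ or $B$, let his *lag* $b$ be the time until he reaches the other node, minus $\Delta$. We show that after every such history $h$, and for every integer $t$,
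$$P(b\le t\mid h)\le F(t):=\sum_{j\ge0:\ jr\le t}C_j\delta^{j+1}.\tag{2}$$

Both sides vanish for $t<0$, and we use induction on $t$. Suppose $h$ ends at $A$, call that moment time $0$, and condition on $h$. Let $b'$ be the lag on the next arrival at $B$. The Attacker at $A$ attacks in period $t$ if the Patroller is then absent. Otherwise she attacks in period $t+1$ if he is absent then.

Suppose that $b\le t$ and $b+b'>t-r$. His last visit to $A$ before reaching $B$ is at a time $s\le t$, and he returns at time $2\Delta+b+b'>t+k$. If $s<t$, the attack in period $t$ succeeds. If $s=t$, he returns no earlier than $t+2\Delta>t+1+k$, so the attack in period $t+1$ succeeds. This event therefore has probability at most $\delta$.

Applying the induction hypothesis first to $b'$ and then to $b$ gives
$$P(b\le t)\le\delta+P(b+b'\le t-r)\le\delta+\sum_{j\ge0}C_j\delta^{j+1}F(t-r-jr)=F(t).$$
The last equality is the Catalan recursion. This proves (2).

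### 3.2 The barrier at $3/4$

We next show that, for every integer $D$ with $1\le D<2\Delta$,
$$S_{\lfloor D/r\rfloor}(\delta)+\frac{\delta}{1-\delta^{D/k}}\ge1.\tag{3}$$
Write $S=S_{\lfloor D/r\rfloor}(\delta)=F(D-r)$. We may assume $S+\delta<1$, so that $\alpha=\delta/(1-S)<1$.

After any history ending at $A$, let $q$ be the probability that the next absence includes a visit to $B$. Such an absence is longer than $D+k$ if the lag on reaching $B$ exceeds $D-r$. By (2) and (1),
$$q(1-S)\le P(T>D+k)\le\delta P(T>D).$$
So an absence longer than $D$ reaches $B$ with conditional probability at most $\alpha$, whatever the history. With probability at least $(1-\alpha)^i$, the next $i$ such absences all miss $B$, which then goes unvisited for $iD$ periods.

Now fix a history ending at $B$ and a continuation, of conditional probability $\beta>0$, that reaches $A$ without returning to $B$. For this absence from $B$, repeated use of (1) gives
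$$\beta(1-\alpha)^i\le P(T>iD)\le\delta^{\lfloor(iD-1)/k\rfloor}.$$
Letting $i\to\infty$ yields $1-\alpha\le\delta^{D/k}$, which is (3).

For $D=k$ and $\delta\le1/4$, the left side of (3) is at most $\frac12+\frac13$. Since it is continuous in $\delta$, we have proved the following.

**Proposition 1.** *If $Q$ has two nodes at distance $\Delta$ and $2\le m<2\Delta$, then $V_{\rm br}(Q,m)<3/4$. If this value is positive, then $\delta=1-V_{\rm br}(Q,m)$ satisfies (3) for all integers $1\le D<2\Delta$.*

### 3.3 What the local Attacker can guarantee

Now suppose the patrol is $\delta$-safe only against the local Attacker. Imagine that in each period $t$, at each of $A$ and $B$, we place a nonnegative stake determined by that node's record before $t$. The stake *wins* if the node is unvisited in $[t,t+k]$. Provided no stake is placed until the node has been visited, (1) shows that the expected sum of winning stakes is at most $\delta$ times the expected sum of all stakes.

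Call a visit *marked* if it ends an absence of length at least $2\Delta$. After the first marked visit, stake $1/g+1/\Delta$, where $g\ge1$ is the time since the latest earlier one. Marked visits are at least $2\Delta$ apart, and a stretch of length $u$ between them receives at most $1+\ln u+u/\Delta$. So the stakes at both nodes up to time $t$ total at most
$$(t+2\Delta)(3+\ln2\Delta)/\Delta.$$

Let $\tau_0$ be the first visit to $A$, and let $\tau_{i+1}$ be the first visit after $\tau_i$ to the other of the two nodes. Put $y_i=\tau_{i+1}-\tau_i-\Delta+1\ge1$. For $i\ge2$ the visit $\tau_i$ is marked. Its node is unvisited from period $\tau_i+y_i$ until the return at $\tau_{i+2}=\tau_i+y_i+y_{i+1}+2\Delta-2$. Hence the stake there in period $\tau_i+u$ wins whenever $y_i\le u<y_i+y_{i+1}$, and this stake is at least $1/u+1/\Delta$. These stakes total at least
$$\ln\Big(1+\frac{y_{i+1}}{y_i}\Big)+\frac{y_{i+1}}\Delta\ \ge\ \frac12\ln\frac{y_{i+1}}{y_i}+\frac{\ln2}{\Delta}(\tau_{i+2}-\tau_{i+1}).$$

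If $\tau_I\le t<\tau_{I+1}$, sum this over $2\le i\le I-2$. The logarithms telescope to at least $-\frac12\ln y_2$. In addition, at the node not visited at $\tau_I$, every stake in $[\tau_I,t-k]$ wins and is at least $1/\Delta$. So along almost every path, the winning stakes up to $t$ total at least $t\ln2/\Delta-O(1)$. Dividing by $t$ and applying Fatou's lemma gives our second bound.

**Proposition 2.** *If $Q$ has two nodes at distance $\Delta$ and $2\le m<2\Delta$, then*
$$V_{\rm loc}(Q,m)\le1-\frac{\ln2}{3+\ln2\Delta}.$$

## 4 The Line Network $L_n$ with a Briefed Attacker

From now on $Q=L_n$ and $\Delta=n-1$. A *feint* of duration $f\ge2$ starts at an end, goes $\lfloor f/2\rfloor$ steps along the line, rests for one period if $f$ is odd, and comes straight back.

### 4.1 The Catalan patrol

Suppose $2\le r\le\Delta$. Let $J=\lfloor\Delta/r\rfloor$, and let $\delta=\delta_J$ be the positive root of $\delta+S_J(\delta)=1$. The Patroller starts at an end. On each visit to an end, independently, he

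- crosses straight to the other end with probability $\delta$;
- makes a feint of duration $jr$ with probability $C_{j-1}\delta^j$, for $1\le j\le J$.

We show that this patrol is $\delta$-safe against the briefed Attacker. Note that feints last at most $\Delta\le k$ periods and never pass the midpoint.

The lag $b$ is the total duration of the feints before the next crossing, so $b/r$ has generating function $\delta/(1-S_J(\delta\xi))$. As formal series, $\delta/(1-S_\infty(\delta\xi))=S_\infty(\delta\xi)/\xi$. Hence $P(b=jr)=C_j\delta^{j+1}$ for $j\le J$. For an absence from an end, it follows that
$$P(T>d)=P(b>d-r)\quad(1\le d\le Jr),\qquad P(b>(J-1)r)=\delta.\tag{4}$$

Let $b_x\le b$ be the total duration of the feints before the first departure that reaches distance $x$, so that $b_\Delta=b$. If $b_x>u\ge0$, the feint in progress at time $u$ ends by time $u+Jr$, and the rest of $b_x$ is an independent copy of $b_x$. Since $k-Jr\ge(J-1)r$, equation (4) gives
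$$P(b_x>u+k)\le\delta P(b_x>u).\tag{5}$$

*Attacks at an end.* Only a crossing lets an attack succeed, so $P(T>d+k)=\delta P(b>d-r)$. For $d\le Jr$ this equals $\delta P(T>d)$ by (4). For $Jr<d<2\Delta$ it is at most $\delta^2=\delta P(T>d)$. For $d\ge2\Delta$, apply (5) with $x=\Delta$ and $u=d-2\Delta$.

*Attacks at distance $x\le\Delta/2$ from an end.* Condition also on the direction in which the Patroller leaves the node. If he moves toward a nearest end, he goes straight there and the absence lasts $2x+b_x$. For $d<2x$ the attack is launched surely, and it succeeds with probability at most $P(b>\Delta-r)\le\delta$. For $d\ge2x$ we use (5). Otherwise he left the nearest end $x$ periods earlier, and this absence is $2x$ shorter than the absence from that end. Then (1) follows from (1) at the end, with delay $d+2x$.

### 4.2 Asymptotic analysis for large $n$

For fixed $\kappa>0$,
$$S_J\big(\tfrac14J^{\kappa/J}\big)=\sum_{j\le J}C_{j-1}4^{-j}J^{\kappa j/J}\ \longrightarrow\ \begin{cases}1/2,&\kappa<1/2,\\ \infty,&\kappa>1/2,\end{cases}\tag{6}$$
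as $J\to\infty$. In the first case, $J^{\kappa j/J}-1\le(j/J)J^\kappa$, so the sum exceeds $S_J(1/4)$ by $O(J^{\kappa-1/2})$. In the second, the terms with $j\ge(1-\gamma)J$ contribute at least a constant times $J^{\kappa(1-\gamma)-1/2}$, and we take $\gamma$ small.

Let $\Delta/r\to\infty$ and $\delta^*=1-V_{\rm br}$. By Proposition 1, Section 4.1 and (6),
$$\tfrac14<\delta^*\le\delta_J\le\tfrac14+(1+o(1))\tfrac{\ln J}{8J}.$$
For the converse, fix $0<\gamma<1$ and apply (3) with $D=\lfloor(1+\gamma)\Delta\rfloor$. Put $J'=\lfloor D/r\rfloor\sim(1+\gamma)J$. Since $(\delta^*)^{D/k}\to2^{-1-\gamma}$, we get $\liminf S_{J'}(\delta^*)>1/2$. By (6), for every $\kappa<1/2$ we eventually have $\delta^*\ge\frac14(J')^{\kappa/J'}$. Letting $\kappa\to1/2$ and $\gamma\to0$ matches the upper bound. In summary:

**Proposition 3.** *Let $n\le m\le2n-3$ and $r=2n-1-m$. The Catalan patrol guarantees interception with probability $1-\delta_{\lfloor(n-1)/r\rfloor}$ against the briefed Attacker on $L_n$. As $r/n\to0$,*
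$$V_{\rm br}(L_n,m)=\frac34-(1+o(1))\frac r{8n}\ln\frac nr,$$
*and the Catalan patrol attains both terms. In particular, $V_{\rm br}(L_n,2n-3)=\frac34-(1+o(1))\frac{\ln n}{4n}$.*

*Remark.* On the ten-car train with $m=17$ we have $\delta_4<0.354$, while (3) with $D=16$ fails at $\delta=0.294$. Thus $0.646<V_{\rm br}(L_{10},17)<0.706$, although $V_{\rm br}(L_{10},18)=1$.

## 5 The Line Network $L_n$ with a Local Attacker

### 5.1 Patrols whose crossings can be counted

Let $m<2\Delta$. Suppose that a patrol starts at an end, and that almost surely every absence of length at least $2\Delta$ from an end includes a visit to the other end. The local Attacker can then recognize the times $\tau_i$ of Section 3.3 at her own end.

Put $s_i=\tau_i-i\Delta$, choose $t$ with $P(s_1\le t-1)\ge1/2$, and let $G_i=P(s_i\le t-i)$. Let $t'=i\Delta+t-i-1$. If $\tau_i\le t'$, the Attacker at the end visited at $\tau_i$ attacks in period $t'$ or $t'+1$, as in Section 3.1. She launches with probability at most $G_i$, and she succeeds whenever $s_{i+1}\le t-i-1\le s_{i+2}$. So a $\delta$-safe patrol satisfies
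$$G_{i+1}-G_{i+2}\le\delta G_i.$$
If $\delta\le1/4$, then $G_0=1$ and induction give $G_{i+1}\ge G_i/2>0$ for all $i$. But $G_i=0$ for $i>t$. This proves the following.

**Proposition 4.** *Let $2\le m\le2n-3$. A patrol on $L_n$ that starts at an end and is $\frac14$-safe against the local Attacker must, with positive probability, have an absence of length at least $2n-2$ from one end during which it does not visit the other.*

We now show that such apparently wasteful absences let the Patroller approach certainty.

### 5.2 Attack duration $m=2n-3$

Here $k=2\Delta-2$. The idea is that a long run of feints of duration $f$ hides the next crossing, provided the Patroller spends less than $f$ periods at the far end. The feints must therefore shrink at each crossing. If they run out, one end must be exposed, but he can choose which. We arrange that the exposed end always has a much likelier explanation of its record, under which it is protected.

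Let $n$ be large, let $z$ be the largest even integer not exceeding $(\ln n)^{1/25}$, and put
$$\varepsilon=z^{-5},\quad N=z^6,\quad M=z^{12},\quad U=z^{18},\quad K=M^2+U.$$
For *levels* $1\le\ell\le2K+2$ let $f_\ell=(2N)^\ell$, and let $f_*=f_{2K+2}$. Since $K\ln N=o(\ln n)$, we have $KNf_*=o(\Delta)$. Fix a central node $c$.

**Bursts.** A *burst* of level $\ell$ starts on arrival at an end. At each departure, with probability $\varepsilon$ the Patroller ends the burst and walks to $c$. Otherwise he feints. The first $N$ feints have duration $f_\ell$, and any later ones have duration $f_*$. The burst *overflows* if it has more than $N$ feints, which has probability $\omega=(1-\varepsilon)^{N+1}\le e^{-z}$. Without overflow it lasts at most $Nf_\ell$ periods. For $\ell<2K+2$ this is at most $f_{\ell+1}-2$.

**Patterns.** The patrol is a sequence of *campaigns*, each starting at an end and using fresh randomness. Within a campaign, call the starting end $A$ and the other $B$. A campaign has positions $0,\dots,K+1$, the even ones at $A$ and the odd ones at $B$. Divide positions $1,\dots,K$ into $M$ slots of length $M$, followed by one slot of length $U$. A *pattern* is an integer vector $p$ with
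$$M\ge p_1\ge\dots\ge p_M\ge0,\qquad0\le p_{M+1}\le U,\qquad p_{M+1}=0\text{ unless }p_M=M.$$
Its *rank* is $\rho(p)=p_M+p_{M+1}$. The $h$-th position of slot $v$ is *high* if $h\le p_v-2$, *low* if $h>p_v$, and *empty* otherwise. Position $0$ is low. Position $K$ is low except in the *full* pattern, which has $p_{M+1}=U$ and even rank.

A pattern is carried out on the following timetable.

- A low position $i$ holds a burst of level $K+1-i$, starting at time $a_i$. Here $a_0$ is the start of the campaign, and $a_{i+1}$ is $a_i+\Delta$ plus the duration of that burst. If position $i\le K$ is not low, the Patroller defines $a_{i+1}$ by privately simulating such a burst, conditioned not to overflow.
- The $h$-th high position of a slot holds a burst of level $2K+2-h$, which exceeds $K+1$. The first starts at the time $a_i$ of its position. Each later one follows after a straight crossing.
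- An empty position holds no visit. Across a run of $g$ empty positions he waits at $c$, so as to reach the next nonempty position $i$ at time $a_i$. We have $g\le4$, and the wait lasts $g\Delta+o(\Delta)$ periods.

**Running a campaign.** At the start he adopts pattern $p$ as his *plan* with probability $w(p)$, specified below. With the remaining probability he is *free*. To *restart* means to walk without further waiting to the end opposite his last end visit, and begin a new campaign there. He obeys the following rules, of which the first takes priority. The coins in rules 2–4 are tossed on reaching $c$.

1. After a burst that overflows, he restarts.
2. If he is free, then after the burst at position $i<K$ he restarts with probability $\varepsilon$. Otherwise he treats position $i+1$ as low.
3. If his plan has a low burst followed by a high or empty position, he keeps the plan with probability $\varepsilon$. Otherwise he becomes free and applies rule 2.
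4. If his plan has a high burst followed by an empty position, he keeps the plan with probability $\varepsilon$. Otherwise he restarts.
5. Each wait is divided into $21$ nearly equal parts. At each of the $20$ division points he keeps the plan with probability $\varepsilon$. Otherwise he restarts.

A campaign that reaches position $K+1$ is *complete*. Its *realized pattern* is the plan, with zeros from the slot at whose start he became free, if he did. It is the zero pattern if he was free throughout. At position $K+1$ he makes a burst of level $2K+2$ if the realized rank is even, and turns back immediately if it is odd. Then he restarts.

Campaigns are almost surely finite, so every node is visited infinitely often.

### 5.3 The probabilities of the plans

Let $\sigma(p)$ be the probability that plan $p$, once adopted, is kept to completion. This requires passing at most $22(M+1)$ coins and having no overflow, so $\sigma(p)\ge\sigma:=\frac12\varepsilon^{22(M+1)}$. Put
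$$R=2M/\varepsilon^2,\qquad\eta=2(1-\varepsilon)^K,\qquad w(p)=\eta R^{\rho(p)}/\sigma(p).$$
There are $\binom{2M}M+U\le4^M$ patterns. With $\Gamma=4^M/\sigma$, we have $\ln\Gamma=O(z^{12}\ln z)$ and $\ln R=O(\ln z)$. Since $\varepsilon K\ge z^{19}$ and $\varepsilon U=z^{13}$, for large $n$
$$\eta\Gamma R^{M+U}\le1,\qquad\Gamma R^M(1-\varepsilon)^U\le\tfrac12.\tag{7}$$
The first inequality shows that $\sum_p w(p)\le1$.

We next bound the probability of completing a campaign while free. If he is free by the time he first passes $c$, he must survive $K$ coins under rule 2. This contributes at most $\eta/2$. He can become free later only under a plan with $p_{M+1}=0$. Such plans have total probability at most $\eta\Gamma R^M$, and at least $U$ coins then remain. By (7) they contribute at most $\eta/2$ as well. So the probability $\pi(p)$ of completing with realized pattern $p$ satisfies
$$\eta R^{\rho(p)}\le\pi(p)\le2\eta R^{\rho(p)}.\tag{8}$$
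Given this event, the real and simulated bursts at positions $0,\dots,K$ are independent, each conditioned not to overflow. This is because the coins he must pass do not depend on their durations.

Every pattern $p$ other than the full one has a *successor* $p^+$. If $p_M<M$, add one to each of $p_1,\dots,p_M$ that equals $p_M$. Otherwise add one to $p_{M+1}$. The rank rises by one, and each pattern has at most $M$ predecessors. By (8),
$$\sum_{p:\ p^+=p'}\pi(p)\le\varepsilon^2\pi(p').\tag{9}$$

When an entry rises from $e$ to $e+1$, position $e+1$ of its slot changes from low to empty. If $e\ge2$, position $e-1$ also changes from empty to high. Since $M$ is even, these positions have the parity of $\rho(p)+1$. If we use the same real or simulated durations in both patterns, every other burst keeps its timing. We conclude:

> $(*)$ The patterns $p$ and $p^+$ give the same law for the record at $A$, through position $K$, if $\rho(p)$ is even. They give the same law for the record at $B$, through the arrival at position $K+1$, if $\rho(p)$ is odd.

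### 5.4 The interception probability

We show that the patrol is $5\varepsilon$-safe against the local Attacker. Call a departure from an end *exceptional* in two cases: it belongs to the burst at position $K$ and the realized rank is even, or it is the immediate turn at position $K+1$. All other departures are *ordinary*. The type is determined by the Patroller's *private history*, meaning everything he has done or drawn before the departure.

*Step 1: exceptional departures are concealed.* For any event $H$ determined by an end's record up to a visit at time $s$,
$$P(H,\text{ exceptional at }s)\le\varepsilon^2P(H,\text{ ordinary at }s).\tag{10}$$
To see this, fix the starting time of the current campaign and the private history before it.

If $p$ has odd rank, match its immediate turn with the first departure of the final burst of $p^+$. If $p$ has even rank and is not full, match each departure of its burst at position $K$ with the same departure under $p^+$. In this second case the burst is reached with probabilities $\pi(p)/(1-\omega)$ and $\pi(p^+)/(1-\omega)$, and it then evolves identically in both patterns.

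The matched departures are ordinary, and by $(*)$ their times and records have the same conditional law. Summing with (9) proves (10).

*Step 2: short delays at an end.* Condition on the private history at an ordinary departure, and let $f$ be the duration of the feint on offer. With probability $1-\varepsilon$ we have $T=f$. Otherwise he walks to $c$, and $T>\Delta$.

In the latter case, rules 1–4 show that with probability at least $1-2\varepsilon$ he crosses without waiting, and then either turns immediately or starts a burst of a level $\ell$ with $f_\ell<f$. That burst overflows with probability at most $\varepsilon$. He waits on the way back with probability at most $\varepsilon$. So with conditional probability at least $1-4\varepsilon$,
$$T\le2\Delta+f-2=k+f.$$
Treating $d<f$ and $f\le d<\Delta$ separately, we obtain
$$P(T>d+k)\le4\varepsilon P(T>d),\qquad P(T>d)\ge\varepsilon\qquad(d<\Delta).$$
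Together with (10), this gives for $d<\Delta$
$$P(H,T>d+k)\le4\varepsilon P(H,\text{ordinary},T>d)+\varepsilon^2P(H,\text{ordinary})\le5\varepsilon P(H,T>d).$$

*Step 3: long delays at an end.* Let $d\ge\Delta$, for either type of departure, and condition on the private history at time $s+d$ on the event $T>d$. He has already reached $c$. The longest remaining route has three stages, each of which fails with probability at most $\varepsilon$:

- he leaves $c$ within $\Delta/5$ periods, by rule 5;
- he walks to the far end and finishes the burst there within $(N+1)f_*$ periods of arriving;
- he crosses back without waiting.

The same bounds apply from any point along this route. The total time is at most $1.7\Delta+o(\Delta)\le k$, so (1) holds with $3\varepsilon$.

*Step 4: interior nodes.* Split each absence according to the direction in which he leaves.

If he moves away from $c$, he goes straight to an end. From any moment of such an absence, he returns within $\Delta+1+(N+1)f_*\le k$ periods with probability at least $1-\varepsilon$.

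If he moves toward $c$, he left the end on that side $x$ periods earlier, where $x$ is its distance from the node. Between that end and $c$ he only walks straight out and straight back. Hence the record at the end, up to that departure, determines all his earlier visits to the node. The absence from the node is $2x$ shorter than the absence from the end. So (1) follows from Steps 2 and 3 with delay $d+2x$.

Since $\varepsilon=(1+o(1))(\ln n)^{-1/5}$, these four steps and Proposition 2 give our last result.

**Proposition 5.** *As $n\to\infty$,*
$$\frac{\ln2}{3+\ln(2n-2)}\ \le\ 1-V_{\rm loc}(L_n,2n-3)\ \le\ \frac{5+o(1)}{(\ln n)^{1/5}}.$$
*In particular $V_{\rm loc}(L_n,2n-3)\to1$, whereas $V_{\rm br}(L_n,2n-3)\to3/4$.*

## 6 Conclusion

On a long line, being one period too slow costs a plain-clothes Patroller almost nothing. It costs a uniformed Patroller more than a quarter of his interceptions if the Attacker learns where he has been, and feints with Catalan probabilities are asymptotically his best reply. If she sees only her own node, the loss tends to zero, but no faster than the reciprocal of a logarithm. Information about his past route, which is worthless against a Markovian patrol, therefore decides whether the jump in value persists.

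Several questions remain. The correct power of $\ln n$ in Proposition 5 is unknown. The patrol behind that result needs extremely long lines, and we do not know the smallest $n$ for which $V_{\rm loc}(L_n,2n-3)$ exceeds $3/4$. We have also not determined either value when $m/n$ tends to a constant below $2$.
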